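\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem*{theorem}{Theorem}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wmu}{\widetilde{\mu}}
\newcommand{\ha}{\widehat{a}}
\newcommand{\con}{\mathrm{conn}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Diag}{Diag}

\title{\bf An Elementary Solution of\\ Permutation Invariant Gaussian Matrix Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The general permutation invariant Gaussian model of a real $D\times D$ matrix has 13 parameters when $D\ge4$. Ramgoolam solved it using the representation theory of the symmetric group. We give a short proof of that solution, in the same parameters, using only linear algebra and Gaussian integration. Nine of the eleven quadratic graph invariants depend only on the row sums, the column sums and the diagonal of the matrix. Splitting off these three vectors orthogonally gives a table of eleven polynomial identities. The table classifies the invariant actions, and it gives all the quadratic expectation values without use of the propagator. We obtain the exact convergence criterion and, for convergent models, the propagator and closed formulae for the four cubic and two quartic invariants considered in the original paper.
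\end{abstract}

\tableofcontents

\section{Introduction}

Compositional models of meaning attach matrices to adjectives and verbs. The rows and columns are labelled by a list of context words whose order carries no information. This led Kartsaklis, Ramgoolam and Sadrzadeh \cite{LMT} to study Gaussian measures on real $D\times D$ matrices which are invariant under
\begin{equation}\label{sym}
M_{ij}\longrightarrow M_{\sigma(i)\sigma(j)},\qquad \sigma\in S_D .
\end{equation}
They described the invariant polynomials by directed graphs and solved a 5-parameter model. The general model, with two linear and eleven quadratic couplings, was solved by Ramgoolam \cite{R}. It has since been compared with linguistic data \cite{RSS}. Further applications are reviewed in \cite{Review}.

The purpose of this paper is to give a simpler proof of the result of \cite{R}. To state it, let $H\subset\mR^D$ be the space of vectors whose entries sum to zero. Let $W_+$ and $W_-$ be the spaces of symmetric and antisymmetric matrices with zero row sums and zero diagonal. In Section \ref{sec:model} we construct an explicit linear isometry
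\begin{equation}\label{iso}
\mR^{D\times D}\longrightarrow \mR^2\oplus H^3\oplus W_+\oplus W_-,\qquad
M\longmapsto (s_1,s_2;\,x_1,x_2,x_3;\,R_+,R_-).
\end{equation}
Take $\mu\in\mR^2$, real symmetric matrices $\Lambda_{V_0},\Lambda_H$ of sizes $2$ and $3$, and real numbers $\Lambda_{V_2},\Lambda_{V_3}$. Define the action $\cS=-\mu_1s_1-\mu_2s_2+\frac12Q_\Lambda(M)$, where
\begin{equation}\label{action}
Q_\Lambda(M)=\sum_{\alpha,\beta=1}^2(\Lambda_{V_0})_{\alpha\beta}\,s_\alpha s_\beta
+\sum_{\alpha,\beta=1}^3(\Lambda_H)_{\alpha\beta}\,x_\alpha\cdot x_\beta
+\Lambda_{V_2}|R_+|^2+\Lambda_{V_3}|R_-|^2 .
\end{equation}
These are exactly the parameters of \cite{R}, as we check in Appendix \ref{app:dict}.

\begin{theorem}[Ramgoolam \cite{R}]
Let $D\ge4$.
\begin{enumerate}
\item[(i)] The real invariant polynomials of degree at most two, without constant term, are precisely the actions $\cS$. Each determines its 13 parameters uniquely.
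\item[(ii)] The integral $\cZ=\int dM\,e^{-\cS}$ is finite if and only if $\Lambda_{V_0},\Lambda_H$ are positive definite and $\Lambda_{V_2},\Lambda_{V_3}>0$. In that case every polynomial has a finite expectation value.
\item[(iii)] Under the conditions in (ii), the one-point and connected two-point functions of the $M_{ij}$ are \eqref{onept} and \eqref{twopt}. They determine all higher correlators by Wick's theorem. The linear and quadratic graph invariants have expectation values \eqref{linvals} and \eqref{quadvals}.
\end{enumerate}
\end{theorem}

We also recover the four cubic expectation values of \cite{R}, and evaluate its two quartic examples, which are left there as index sums. Semi-definite couplings and $D<4$ are discussed in Section \ref{sec:gauss}.

The proof in \cite{R} starts from the decomposition of $\mR^D\otimes\mR^D$ into irreducible representations and constructs Clebsch--Gordan coefficients and projectors. It then finds each graph expectation value by summing the propagator over indices, one representation at a time. Barnes, Padellaro and Ramgoolam \cite{BPR} extend this method to two matrices and give an algorithm for the sums. Padellaro \cite{P} derives the solution from matrix units of partition algebras.

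Our proof rests on a count. Two edges of a graph share two nodes, one node or none, and these cases give
\begin{equation}\label{count}
11=2+6+3
\end{equation}
invariants. The last nine involve only the row sums, column sums and diagonal of $M$, and the first two are $\tr MM^T$ and $\tr M^2$. All eleven can therefore be written down at sight in the coordinates \eqref{iso}. The resulting table does two jobs. It shows that \eqref{action} is the general invariant form, with no appeal to irreducibility or Schur's lemma. It also gives the quadratic expectation values, with no index sums to perform.

The decomposition itself is old. Up to replacing $x_1,x_2$ by their sum and difference, it is the one in Hayman's analysis of variance of diallel tables \cite{Hayman}. Li \cite{Li} and Li and Loken \cite{LL} give a related analysis of permutation invariant covariances for dyadic data. Sverdlov, Springer and Dym \cite{SSD} decompose matrices explicitly using row sums, column sums and the diagonal. They go on to prove irreducibility and apply Schur's lemma to classify equivariant linear maps. Listing invariants by patterns of equal indices is standard \cite{LMT,Maron}. Our contribution is to combine this listing with the orthogonal decomposition, so that the representation theory and the propagator sums both drop out. We use no result from these papers.

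Section \ref{sec:model} proves parts (i) and (ii) of the theorem, and Section \ref{sec:graph} proves part (iii). Sections \ref{sec:cubic} and \ref{sec:quartic} treat the cubic and quartic invariants. The standard facts about Gaussian integrals that we need are stated in Appendix \ref{app:Wick}.

\section{The general invariant Gaussian model}\label{sec:model}

Matrices carry the inner product $(A,B)=\sum_{i,j}A_{ij}B_{ij}$, with norm $|A|$. We write $\diag A$ for the vector of diagonal entries of $A$, and $\Diag v$ for the diagonal matrix with entries $v$. With $\one$ the vector of ones, put
\begin{equation}
n=D-1,\qquad u=\frac{\one}{\sqrt D},\qquad F=I-uu^T,\qquad \kappa=\sqrt{\frac{D}{D-2}}\, .
\end{equation}
Thus $F_{ij}=\delta_{ij}-1/D$, and $F$ is the orthogonal projector onto $H$.

\subsection{Matrix variables: row and column means}

Writing $M$ in block form with respect to $\mR^D=\mR u\oplus H$ gives
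\begin{equation}\label{block}
M=s_1\,uu^T+u\,x_1^T+x_2\,u^T+N ,
\end{equation}
where
\begin{equation}\label{coords1}
s_1=u^TMu,\qquad x_1=FM^Tu,\qquad x_2=FMu,\qquad N=FMF .
\end{equation}
This identifies $\mR^{D\times D}$ isometrically with $\mR\oplus H\oplus H\oplus\cN$. Here $\cN$ is the space of matrices with $N=FNF$, that is, with zero row and column sums.

\subsection{Matrix variables: the diagonal}

For $N\in\cN$ and $v\in\mR^D$ we have
\begin{equation}\label{adjoint}
\big(F(\Diag v)F,\,N\big)=v\cdot\diag N .
\end{equation}
So the orthogonal complement in $\cN$ of the matrices $F(\Diag v)F$ consists of the elements with zero diagonal. This complement is the orthogonal sum $W_+\oplus W_-$.

The choice $v=\one$ gives the matrix $F$. For $x\in H$ define $K(x)=\kappa F(\Diag x)F$. Multiplying out,
\begin{equation}\label{Kdiag}
K(x)_{ij}=\kappa\Big(\delta_{ij}x_i-\frac{x_i+x_j}{D}\Big),\qquad\text{so}\qquad \diag K(x)=\frac{x}{\kappa}\, .
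\end{equation}
Equations \eqref{adjoint} and \eqref{Kdiag} give
\begin{equation}\label{orth}
(F,F)=n,\qquad (F,K(x))=0,\qquad (K(x),K(x'))=x\cdot x' .
\end{equation}
Hence every $N\in\cN$ has a unique orthogonal expansion
\begin{equation}\label{Nexp}
N=\frac{s_2}{\sqrt n}F+K(x_3)+R_++R_-,\qquad
s_2=\frac{\tr N}{\sqrt n},\qquad x_3=\kappa F\diag N ,
\end{equation}
with $R_\pm\in W_\pm$. The formulae for $s_2$ and $x_3$ come from taking inner products and using \eqref{adjoint}. Together, \eqref{block} and \eqref{Nexp} define the isometry \eqref{iso}.

The symmetric and antisymmetric parts of $\cN$ have dimensions $n(n+1)/2$ and $n(n-1)/2$. The matrices $F$ and $K(x)$ span $n+1$ symmetric directions. The dimensions of $W_\pm$ are therefore
\begin{equation}\label{dims}
n_+=\frac{D(D-3)}2,\qquad n_-=\frac{(D-1)(D-2)}2 .
\end{equation}

The row sums $r=M\one$, the column sums $c=M^T\one$ and the diagonal $d=\diag M$ can now be read off from \eqref{block}, \eqref{Kdiag} and \eqref{Nexp}:
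\begin{equation}\label{rcd}
r=\sqrt D\,(s_1u+x_2),\qquad c=\sqrt D\,(s_1u+x_1),\qquad d=\frac{t\,u+y}{\sqrt D}\, ,
\end{equation}
where
\begin{equation}
t=s_1+\sqrt n\,s_2=\tr M,\qquad y=x_1+x_2+\sqrt{D-2}\;x_3\in H .
\end{equation}
Transposing $M$ exchanges $x_1$ with $x_2$, changes the sign of $R_-$, and fixes the other coordinates. A permutation \eqref{sym} fixes the $s_\alpha$, permutes the entries of each $x_\alpha$, and acts on $R_\pm$ as it does on $M$. In particular every action $\cS$ is invariant.

\subsection{Description of the quadratic invariants}\label{sec:inv}

Average the coefficients of an invariant polynomial over $S_D$. The coefficient of $M_{ij}$, or of $M_{ij}M_{kl}$, then depends only on which indices are equal. The invariants are thus spanned by sums in which the indices are identified in some pattern, and differently named indices are required to be unequal. Dropping this requirement adds sums with fewer index names. By induction on the number of names, the unrestricted sums also span. These sums are the graph invariants, with a node for each name and an edge for each factor of $M$.

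In degree one they are $\sum_{i,j}M_{ij}=Ds_1$ and $\sum_iM_{ii}=t$. These span the same space as $s_1,s_2$.

In degree two we sort the sums by the number of names common to the two factors.
\begin{itemize}
\item If there are two, the sum is $(M,M)$ or $(M,M^T)$.
\item If there is one, say $i$, sum each factor over its other index, if it has one. The factor becomes $r_i$, $c_i$ or $d_i$. This gives the six inner products among $r,c,d$.
\item If there are none, each factor sums to $Ds_1$ or $t$. This gives three products.
\end{itemize}
This is the count \eqref{count}. Using the isometry in the first two lines below and \eqref{rcd} in the rest, with all indices summed, we obtain
\begin{equation}\label{table}
\begin{aligned}
\cO_1&=\textstyle\sum M_{ij}M_{ij}&&=s_1^2+s_2^2+|x_1|^2+|x_2|^2+|x_3|^2+|R_+|^2+|R_-|^2,\\
\cO_2&=\textstyle\sum M_{ij}M_{ji}&&=s_1^2+s_2^2+2\,x_1\cdot x_2+|x_3|^2+|R_+|^2-|R_-|^2,\\
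\cO_3&=\textstyle\sum M_{ii}M_{ij}&&=d\cdot r=s_1t+x_2\cdot y,\\
\cO_4&=\textstyle\sum M_{ii}M_{ji}&&=d\cdot c=s_1t+x_1\cdot y,\\
\cO_5&=\textstyle\sum M_{ij}M_{ik}&&=r\cdot r=D\,(s_1^2+|x_2|^2),\\
\cO_6&=\textstyle\sum M_{ij}M_{kj}&&=c\cdot c=D\,(s_1^2+|x_1|^2),\\
\cO_7&=\textstyle\sum M_{ij}M_{jk}&&=c\cdot r=D\,(s_1^2+x_1\cdot x_2),\\
\cO_8&=\textstyle\sum M_{ij}M_{kl}&&=D^2s_1^2,\\
\cO_9&=\textstyle\sum M_{ii}^2&&=d\cdot d=(t^2+|y|^2)/D,\\
\cO_{10}&=\textstyle\sum M_{ii}M_{jj}&&=t^2,\\
\cO_{11}&=\textstyle\sum M_{ii}M_{jk}&&=D\,s_1t .
\end{aligned}
\end{equation}
Every right-hand side has the form \eqref{action}, so every invariant quadratic form does. The parameters are unique, because the coordinates \eqref{iso} can be chosen freely and $H,W_+,W_-$ are non-zero for $D\ge4$. This proves part (i).

\subsection{Definition and convergence of the models}\label{sec:gauss}

Let $dM=\prod_{i,j}dM_{ij}$ and $\langle f\rangle=\cZ^{-1}\int dM\,f\,e^{-\cS}$. Choose orthonormal bases of $H$ and $W_\pm$. Since \eqref{iso} is an isometry, $dM$ is Lebesgue measure in the resulting coordinates. The matrix of $Q_\Lambda$ is block diagonal, with one block $\Lambda_{V_0}$, $n$ blocks $\Lambda_H$, $n_+$ entries $\Lambda_{V_2}$ and $n_-$ entries $\Lambda_{V_3}$. It is positive definite exactly when all four kinds of block are. By Appendix \ref{app:Wick}, this proves part (ii).

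Assume from now on that the model converges, and abbreviate
\begin{equation}
a=\Lambda_{V_0}^{-1},\qquad b=\Lambda_H^{-1},\qquad g_+=\Lambda_{V_2}^{-1},\qquad g_-=\Lambda_{V_3}^{-1},\qquad \wmu=a\mu .
\end{equation}
The block form gives
\begin{equation}
\cZ=(2\pi)^{D^2/2}\Big(\det a\;(\det b)^{n}\,g_+^{n_+}g_-^{n_-}\Big)^{1/2}e^{\mu\cdot\wmu/2}.
\end{equation}
It also shows that $(s_1,s_2)$, $(x_1,x_2,x_3)$, $R_+$ and $R_-$ are four independent Gaussian families. The first has mean $\wmu$ and covariance $a$. The others have mean zero, with $\langle x_\alpha x_\beta^T\rangle=b_{\alpha\beta}F$ and with covariance $g_\pm$ times the identity on $W_\pm$. In particular,
\begin{equation}\label{basic}
\langle s_\alpha s_\beta\rangle=\ha_{\alpha\beta}:=a_{\alpha\beta}+\wmu_\alpha\wmu_\beta,\qquad
\langle x_\alpha\cdot x_\beta\rangle=n\,b_{\alpha\beta},\qquad
\langle|R_\pm|^2\rangle=n_\pm g_\pm .
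\end{equation}

\paragraph{Semi-definite couplings.}
If the blocks are only positive semi-definite, $e^{-\cS}$ factorises into a function on the kernel of $Q_\Lambda$ and a function on its orthogonal complement. Following \cite{R}, one then keeps only observables which do not depend on the kernel directions, and cancels the divergent factor. This amounts to integrating over the complement. Our formulae for expectation values hold for that integral, with each block inverted on its image and the inverse set to zero on its kernel. The determinant inequalities listed in \cite{R} follow from semi-definiteness but do not imply it, as $\Lambda_{V_0}=-I$ shows.

\paragraph{Small matrices.}
For $D=3$ the same proof applies, except that $W_+=0$ and $\Lambda_{V_2}$ is absent. For $D=2$ we have $\cN=\mR F$, and one omits $x_3$ and $R_\pm$. For $D=1$ only $s_1$ remains.

\section{Graph basis invariants in terms of the couplings}\label{sec:graph}

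\subsection{Calculation of $\langle M_{ij}\rangle$ and $\langle M_{ij}M_{kl}\rangle$}

Only $s_1$ and $s_2$ have non-zero means, so \eqref{block} and \eqref{Nexp} give
\begin{equation}\label{onept}
\langle M_{ij}\rangle=\frac{\wmu_1}{D}+\frac{\wmu_2}{\sqrt n}F_{ij}.
\end{equation}
For a fixed matrix $A$, the isometry expresses $(A,M)$ as the inner product of the coordinates of $A$ with those of $M$. Hence, for fixed $A$ and $B$,
\begin{equation}\label{cov}
\begin{aligned}
\big\langle (A,M)(B,M)\big\rangle_\con={}&\sum_{\alpha,\beta} a_{\alpha\beta}\,s_\alpha(A)s_\beta(B)+\sum_{\alpha,\beta} b_{\alpha\beta}\,x_\alpha(A)\cdot x_\beta(B)\\
&+g_+\big(R_+(A),R_+(B)\big)+g_-\big(R_-(A),R_-(B)\big).
\end{aligned}
\end{equation}
In other words, the covariance is the form \eqref{action} with its four blocks inverted.

To put this in components, take $A=e_ie_j^T$ and $B=e_ke_l^T$, where the $e_i$ are the standard basis vectors. Let $f_i=Fe_i$, so that $f_i\cdot f_j=F_{ij}$. By \eqref{coords1} and \eqref{Nexp}, the matrix $A$ has $N=f_if_j^T$ and
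\begin{equation}
s_1=\frac1D,\quad s_2=\frac{F_{ij}}{\sqrt n},\quad x_1=\frac{f_j}{\sqrt D},\quad x_2=\frac{f_i}{\sqrt D},\quad x_3=\kappa\sum_pF_{ip}F_{jp}\,f_p .
\end{equation}
The symmetric parts of $f_if_j^T$ and $f_kf_l^T$ have inner product $\frac12(F_{ik}F_{jl}+F_{il}F_{jk})$. Subtracting the contributions of $s_2$ and $x_3$ leaves that of $R_+$. The antisymmetric parts have inner product $\frac12(F_{ik}F_{jl}-F_{il}F_{jk})$, which is the contribution of $R_-$. With
\begin{equation}
T_{ijk}=\sum_pF_{ip}F_{jp}F_{kp},\qquad
U_{ijkl}=x_3(A)\cdot x_3(B)=\frac{D}{D-2}\sum_{p,q}F_{ip}F_{jp}F_{pq}F_{kq}F_{lq},
\end{equation}
equation \eqref{cov} becomes
\begin{equation}\label{twopt}
\begin{aligned}
\langle M_{ij}M_{kl}\rangle_\con={}&\frac{a_{11}}{D^2}+\frac{a_{12}}{D\sqrt n}(F_{ij}+F_{kl})+\frac{a_{22}}{n}F_{ij}F_{kl}\\
&+\frac{b_{11}F_{jl}+b_{22}F_{ik}+b_{12}(F_{jk}+F_{il})}{D}+b_{33}\,U_{ijkl}\\
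&+\frac{b_{13}(T_{jkl}+T_{ijl})+b_{23}(T_{ikl}+T_{ijk})}{\sqrt{D-2}}\\
&+g_+\Big(\frac{F_{ik}F_{jl}+F_{il}F_{jk}}2-\frac{F_{ij}F_{kl}}{n}-U_{ijkl}\Big)
+g_-\,\frac{F_{ik}F_{jl}-F_{il}F_{jk}}2 .
\end{aligned}
\end{equation}
This is the propagator of \cite[Section 3]{R}. We will not need it for any of the expectation values below.

\subsection{Calculation of the linear and quadratic invariants}

The linear invariants are $Ds_1$ and $t$, so
\begin{equation}\label{linvals}
\sum_{i,j}\langle M_{ij}\rangle=D\wmu_1,\qquad \sum_i\langle M_{ii}\rangle=\wmu_1+\sqrt n\,\wmu_2 .
\end{equation}
For the quadratic ones, substitute \eqref{basic} into the table \eqref{table}:
\begin{equation}\label{quadvals}
\begin{aligned}
\langle\cO_1\rangle&=\ha_{11}+\ha_{22}+n(b_{11}+b_{22}+b_{33})+n_+g_++n_-g_-,\\
\langle\cO_2\rangle&=\ha_{11}+\ha_{22}+n(2b_{12}+b_{33})+n_+g_+-n_-g_-,\\
\langle\cO_3\rangle&=\ha_{11}+\sqrt n\,\ha_{12}+n\big(b_{12}+b_{22}+\sqrt{D-2}\,b_{23}\big),\\
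\langle\cO_4\rangle&=\ha_{11}+\sqrt n\,\ha_{12}+n\big(b_{11}+b_{12}+\sqrt{D-2}\,b_{13}\big),\\
\langle\cO_5\rangle&=D(\ha_{11}+nb_{22}),\\
\langle\cO_6\rangle&=D(\ha_{11}+nb_{11}),\\
\langle\cO_7\rangle&=D(\ha_{11}+nb_{12}),\\
\langle\cO_8\rangle&=D^2\,\ha_{11},\\
\langle\cO_9\rangle&=\tfrac1D\big(\ha_{11}+2\sqrt n\,\ha_{12}+n\,\ha_{22}\big)\\
&\quad+\tfrac nD\big(b_{11}+2b_{12}+b_{22}+2\sqrt{D-2}\,(b_{13}+b_{23})+(D-2)b_{33}\big),\\
\langle\cO_{10}\rangle&=\ha_{11}+2\sqrt n\,\ha_{12}+n\,\ha_{22},\\
\langle\cO_{11}\rangle&=D(\ha_{11}+\sqrt n\,\ha_{12}).
\end{aligned}
\end{equation}
These agree with the eleven formulae of \cite{R}, collected in \cite[Section 2.1]{RSS}. The proof of the theorem is complete.

\section{Some cubic expectation values}\label{sec:cubic}

Write $M=m+X$, where $m=\langle M\rangle$. By \eqref{onept},
\begin{equation}
m=\wmu_1uu^T+\nu F,\qquad m_{ij}=\xi+\nu\,\delta_{ij},\qquad
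\nu=\frac{\wmu_2}{\sqrt n},\qquad \xi=\frac{\wmu_1-\nu}{D}.
\end{equation}
Let $q_k=\langle\cO_k(X)\rangle$. This is \eqref{quadvals} with $\ha$ replaced by $a$.

Terms odd in $X$ average to zero. The expectation value of a cubic graph invariant is therefore its value at $m$, plus three terms in which one edge carries $m$ and two carry $X$. In the factor $\xi+\nu\delta_{ij}$, the first term deletes that edge and the second contracts it. Each leaves a graph with two edges, whose expectation value is one of the $q_k$, times $D$ for each isolated node. (Compare the graphical evaluation of sums of products of $F$ in \cite{BPR}.) This rule applies to every cubic graph. The examples of \cite{R}, with one, two, three and six nodes, are
\begin{align}
\sum_i\langle M_{ii}^3\rangle&=D(\xi+\nu)^3+3(\xi+\nu)\,q_9,\\
\sum_{i,j}\langle M_{ij}^3\rangle&=D(\xi+\nu)^3+Dn\,\xi^3+3(\xi q_1+\nu q_9),\\
\sum_{i,j,k}\langle M_{ij}M_{jk}M_{ki}\rangle&=\wmu_1^3+n\nu^3+3(\xi q_7+\nu q_2),\\
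\sum_{i_1,\dots,i_6}\langle M_{i_1i_2}M_{i_3i_4}M_{i_5i_6}\rangle&=D^3\big(\wmu_1^3+3\wmu_1a_{11}\big).
\end{align}
In the third line we used $\tr m^3=\wmu_1^3+n\nu^3$. The last line is simply $\langle(Ds_1)^3\rangle$.

\section{Some quartic expectation values}\label{sec:quartic}

Let $h(z,v)=z^4+6z^2v+3v^2$, the fourth moment of a Gaussian variable with mean $z$ and variance $v$.

\subsection{The 2-node invariant $\sum_{i,j}M_{ij}^4$}

By symmetry the $D$ diagonal entries have a common variance, which must be $q_9/D$. Likewise the $Dn$ off-diagonal entries have variance $(q_1-q_9)/(Dn)$. Therefore
\begin{equation}
\sum_{i,j}\langle M_{ij}^4\rangle=D\,h\Big(\xi+\nu,\frac{q_9}D\Big)+Dn\,h\Big(\xi,\frac{q_1-q_9}{Dn}\Big).
\end{equation}

\subsection{The 5-node invariant $\sum_{i,j,k,p,q}M_{ij}M_{jk}M_{kp}M_{pq}$}

This invariant equals $D\,u^TM^4u$. The block form \eqref{block} gives
\begin{equation}\label{path}
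u^TM^4u=s_1^4+3s_1^2\,x_1\cdot x_2+(x_1\cdot x_2)^2+2s_1\,x_1^TNx_2+x_1^TN^2x_2 .
\end{equation}
The first three terms have expectation values $h(\wmu_1,a_{11})$, $3nb_{12}\ha_{11}$ and $n(Db_{12}^2+b_{11}b_{22})$, the last by Wick's theorem. In the other two, insert \eqref{Nexp}. Terms odd in the $x_\alpha$, in $R_+$ or in $R_-$ average to zero, leaving
\begin{align}
\langle s_1\,x_1^TNx_2\rangle&=\sqrt n\,b_{12}\ha_{12},\\
\langle x_1^TN^2x_2\rangle&=b_{12}\big(\ha_{22}+n_+g_+-n_-g_-\big)+\langle x_1^TK(x_3)^2x_2\rangle .
\end{align}
For the remaining term, take an orthonormal basis $E_\rho$ of $H$ and set
\begin{equation}
k_{\rho\tau\omega}=E_\rho^TK(E_\omega)E_\tau=\kappa\sum_i(E_\rho)_i(E_\tau)_i(E_\omega)_i .
\end{equation}
This is symmetric in its three indices. By \eqref{orth}, $\sum_\rho k_{\rho\rho\omega}=0$ and $\sum_{\rho,\tau,\omega} k_{\rho\tau\omega}^2=n$. The three Wick pairings of $x_1,x_3,x_3,x_2$ therefore contribute $nb_{12}b_{33}$, $nb_{13}b_{23}$ and $0$. Altogether,
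\begin{equation}
\begin{aligned}
\sum_{i,j,k,p,q}\langle M_{ij}M_{jk}M_{kp}M_{pq}\rangle=D\Big[&\,h(\wmu_1,a_{11})+n\big(Db_{12}^2+b_{11}b_{22}+b_{12}b_{33}+b_{13}b_{23}\big)\\
&+b_{12}\big(3n\,\ha_{11}+2\sqrt n\,\ha_{12}+\ha_{22}+n_+g_+-n_-g_-\big)\Big].
\end{aligned}
\end{equation}
As a check, independent standard entries correspond to $\mu=0$, $a=I$, $b=I$ and $g_\pm=1$. The formula then gives $D^2+2D$, as does a direct count of the three pairings.

\section{Summary and Outlook}

For $D\ge4$ we have derived the solution of the 13-parameter model from one orthogonal decomposition and the table \eqref{table}. The only computation needed to construct the decomposition was the diagonal of $F(\Diag x)F$.

The irreducibility on which earlier proofs rely now follows as a consequence. Suppose that $H$, $W_+$ or $W_-$ had a proper non-zero real invariant subspace. The squared length of the projection of $x_1$, $R_+$ or $R_-$ onto it would be an invariant quadratic form not of the type \eqref{action}. This contradicts part (i).

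The argument uses the fact that a graph with two edges can be taken apart in very few ways. It would be interesting to know whether sorting by shared indices gives a comparably short solution of Gaussian models of higher tensors.

\appendix

\section{Gaussian integrals and Wick's theorem}\label{app:Wick}

Let $L$ be a real symmetric $\ell\times\ell$ matrix and $J\in\mR^\ell$. Diagonalising $L$ reduces the integral below to a product of one-dimensional integrals. It is finite exactly when $L$ is positive definite, and then
\begin{equation}
\int_{\mR^\ell} dz\;e^{-\frac12z^TLz+J\cdot z}=(2\pi)^{\ell/2}(\det L)^{-1/2}\,e^{\frac12J^TL^{-1}J}.
\end{equation}
In this case all moments are finite and are obtained by differentiating in $J$. We have $\langle z\rangle=L^{-1}J$ and
\begin{equation}
\langle z_iz_j\rangle_\con:=\langle z_iz_j\rangle-\langle z_i\rangle\langle z_j\rangle=(L^{-1})_{ij}.
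\end{equation}
The expectation value of a product of centred variables $z_i-\langle z_i\rangle$ is the sum, over all pairings of the factors, of the products of their connected two-point functions. It vanishes for an odd number of factors. This is the theorem of Wick and Isserlis \cite{Isserlis}.

\section{Comparison with the representation theory variables}\label{app:dict}

This appendix checks that our parameters are those of \cite{R}. It plays no part in the proofs. That paper fixes an orthonormal basis $E_\rho$ of $H$, with components $C_{\rho,i}$, and defines
\begin{equation}
S^{V_0;1}=u^TMu,\qquad S^{H;1}_\rho=u^TME_\rho,\qquad S^{H;2}_\rho=E_\rho^TMu,\qquad S^{HH}_{\rho\tau}=E_\rho^TME_\tau .
\end{equation}
The first three are $s_1$, $E_\rho\cdot x_1$ and $E_\rho\cdot x_2$, and the last is the matrix of $N$ on $H$. Its next two definitions read
\begin{align}
S^{V_0;2}&=\frac1{\sqrt n}\sum_\rho S^{HH}_{\rho\rho}=\frac{\tr N}{\sqrt n}=s_2,\\
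S^{H;3}_\omega&=\kappa\sum_{\rho,\tau,i}C_{\rho,i}C_{\tau,i}C_{\omega,i}\,S^{HH}_{\rho\tau}=\kappa\sum_iC_{\omega,i}N_{ii}=E_\omega\cdot x_3 .
\end{align}
Finally, $S^{V_3}$ consists of orthonormal coordinates on the antisymmetric part of $S^{HH}$. Similarly $S^{V_2}$ consists of orthonormal coordinates on what remains of the symmetric part once $S^{V_0;2}$ and $S^{H;3}$ are removed. Their sums of squares are $|R_-|^2$ and $|R_+|^2$. The action of \cite{R} is therefore our $\cS$, term by term, with $\dim V_2=n_+$ and $\dim V_3=n_-$.

\end{document}
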